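# Area, perimeter and stochastic domination

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic domination between the last passage times $G(m,n)$ of different rectangles. Basu and Ganguly (2019) used a theorem of Lyons to show that $G(m-1,n+1)\prec G(m,n)$ for $m\le n$ and i.i.d. exponential weights. Tripathi (2020) treated $m=n$ for geometric weights by comparing two Meixner ensembles.

We determine the whole order. For i.i.d. geometric weights with any fixed parameter, $G(m,n)\prec G(m',n')$ if and only if $mn\le m'n'$ and $m+n\le m'+n'$. Under these conditions one coupling orders all the multi-path passage times. The proof applies to Meixner ensembles with any fixed $\beta>0$, and has consequences for Wishart and Jacobi ensembles.

We also determine the order for partition functions of the log-gamma polymer with a fixed parameter. There the condition is $mn\le m'n'$ and $m+n=m'+n'$. Finally, some assumption on the weights is necessary: for every $n\ge10$ there are bounded i.i.d. weights, with a law depending on $n$, for which $G(n,n)$ does not dominate $G(n-1,n+1)$.

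## 1. Last passage percolation

This chapter fixes the notation, recalls the known comparisons and states the main result.

### 1.1 Definitions

Put i.i.d. weights $w_{ij}$ on the points with positive integer coordinates. The *last passage time* $G(m,n)$ is the largest total weight of an up-right path from $(1,1)$ to $(m,n)$. More generally, $G_k(m,n)$ is the largest weight of a union of $k$ such paths, each vertex being counted once. By symmetry we always take $1\le m\le n$ and $1\le m'\le n'$. The weights are *geometric* with parameter $q\in(0,1)$ if $\mathbf P(w=s)=(1-q)q^s$ for $s=0,1,\dots$.

Let $\mathbb Y_m$ be the set of partitions $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$ with at most $m$ nonzero rows. Write $S_k(\lambda)=\lambda_1+\dots+\lambda_k$ and $|\lambda|=\sum_i\lambda_i$.

### 1.2 Stochastic domination and majorization

For real random variables, $X\prec Y$ means that $\mathbf P(X>s)\le\mathbf P(Y>s)$ for all $s$. For decreasing sequences, $a\trianglelefteq b$ means that $S_k(a)\le S_k(b)$ for all $k$.

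We use the classical *majorization inequality* [15]. If $a\trianglelefteq b$ are decreasing vectors of the same length, then $\sum f(a_i)\le\sum f(b_i)$ for every increasing convex $f$. If the two totals agree, this holds for every convex $f$.

Apart from inclusion of rectangles, the earlier comparisons come from Lyons' theorem on determinantal processes [14]. Basu and Ganguly [4, Theorem 1.5], with an argument they credit to Krishnapur, proved $G(m-1,n+1)\prec G(m,n)$ for exponential weights. Tripathi [20] considered geometric weights and $m=n$. He compares the rightmost particles of two Meixner ensembles. That particle has the law of $G(m,n)+m-1$, so the inequality for passage times is one unit stronger than the one for particles. We will obtain it directly. In another direction, Baslingker [2, 3] compared the top eigenvalues of continuous ensembles with different values of $\beta$.

**Theorem 1.** *For i.i.d. geometric weights with any fixed parameter $q\in(0,1)$, the following are equivalent.*

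1. *$mn\le m'n'$ and $m+n\le m'+n'$.*
2. *$G(m,n)\prec G(m',n')$.*
3. *The weights in the two rectangles can be coupled so that, almost surely, $G_k(m,n)\le G_k(m',n')$ for all $k$.*

The antidiagonal inequality is the case of equal perimeters. Neither that inequality nor inclusion ever decreases the shorter side. So no combination of them gives comparisons such as $G(3,3)\prec G(2,5)$ or $G(6,6)\prec G(4,9)$, which Theorem 1 provides.

We prove a more general statement in Chapter 3 and deduce Theorem 1 in Chapter 5. Chapter 4 concerns other weights and can be read independently.

## 2. Meixner ensembles

In this chapter we realize the Meixner ensemble as the state of a growing partition. The growth rule goes back to Kerov [13], and continuous-time versions were studied by Borodin and Olshanski [6]. We verify the properties that we need.

### 2.1 Definition and properties

Fix $\theta=\beta/2>0$. For a partition $\lambda$ put $x_i=\lambda_i-\theta(i-1)$, so that $x_i-x_{i+1}\ge\theta$. For $\lambda\in\mathbb Y_m$ let
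$$
W(\lambda)=\prod_{i<j\le m}V(x_i-x_j)\prod_{i\le m}\frac{\Gamma(x_i+\theta n)}{\Gamma(x_i+\theta(m-1)+1)},
\qquad V(u)=\frac{u\,\Gamma(u+\theta)}{\Gamma(u+1-\theta)}.
$$

**Definition 2.** The *Meixner ensemble* $M_q(m,n)$ is the measure on $\mathbb Y_m$ given by
$$
P_q(\lambda)=(1-q)^{\theta mn}q^{|\lambda|}\,W(\lambda)/W(\varnothing).\tag{1}
$$

This is a discrete $\beta$-ensemble in the sense of [5]. Proposition 3 will show that its mass is one. For $\theta=1$ the particles $h_i=\lambda_i+m-i$ have the usual Meixner law, proportional to $\prod_{i<j}(h_i-h_j)^2\prod_i\binom{h_i+n-m}{h_i}q^{h_i}$.

For distinct $y_1,\dots,y_k$ put $c_i(y)=\prod_{j\ne i}\bigl(1+\frac{\theta}{y_i-y_j}\bigr)$. These numbers are nonnegative when all the gaps are at least $\theta$. Partial fractions, followed by expansion at $z=\infty$, give
$$
\prod_j\Bigl(1+\frac\theta{z-y_j}\Bigr)=1+\theta\sum_i\frac{c_i(y)}{z-y_i},\tag{2}
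$$
$$
\sum_ic_i(y)=k,\qquad \sum_iy_ic_i(y)=\sum_iy_i+\theta\binom k2.\tag{3}
$$
These identities also hold with $-\theta$ in place of $\theta$.

### 2.2 The growth process

Start from $\varnothing$ and add a box to row $i\le m$ at rate
$$
r_i(\lambda)=(x_i+\theta n)\prod_{j\le m,\ j\ne i}\Bigl(1+\frac\theta{x_i-x_j}\Bigr).\tag{4}
$$
Put $r_i=0$ for $i>m$. The rates are nonnegative, and $r_i=0$ if $\lambda_{i-1}=\lambda_i$. Hence the process stays in $\mathbb Y_m$. By (3),
$$
\sum_ir_i(\lambda)=|\lambda|+\theta mn,\tag{5}
$$
so it does not explode.

**Proposition 3.** *At time $t$ the process has law $M_q(m,n)$ with $q=1-e^{-t}$.*

*Proof.* For $i\le m$ let
$$
d_i(\lambda)=(x_i+\theta(m-1))\prod_{j\le m,\ j\ne i}\Bigl(1-\frac\theta{x_i-x_j}\Bigr).
$$
This vanishes if $\lambda-e_i$ is not a partition, and $\sum_id_i=|\lambda|$ by (3) with $-\theta$. If $\lambda-e_i$ is a partition, then
$$
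W(\lambda-e_i)\,r_i(\lambda-e_i)=W(\lambda)\,d_i(\lambda).
$$
Indeed, the one-particle factors match because $\Gamma(s+1)=s\Gamma(s)$. With $u=|x_i-x_j|$, the factors with $j>i$ and with $j<i$ match because, respectively,
$$
\frac{V(u-1)}{V(u)}\Bigl(1+\frac\theta{u-1}\Bigr)=1-\frac\theta u,\qquad
\frac{V(u+1)}{V(u)}\Bigl(1-\frac\theta{u+1}\Bigr)=1+\frac\theta u.
$$
Therefore
$$
\sum_iP_q(\lambda-e_i)r_i(\lambda-e_i)-P_q(\lambda)\sum_ir_i(\lambda)
=\Bigl(\frac{|\lambda|}q-|\lambda|-\theta mn\Bigr)P_q(\lambda)=\frac{d}{dt}P_q(\lambda).
$$
These are the forward equations, and $P_0$ is the point mass at $\varnothing$. The solution is unique by induction on $|\lambda|$. ∎

## 3. Stochastic domination for Meixner ensembles

We now compare two ensembles with the same $\theta$. Their parameters $q$ may differ.

**Theorem 4.** *Let $\lambda\sim M_q(m,n)$ and $\mu\sim M_{q'}(m',n')$, and put $\kappa=\log(1-q')/\log(1-q)$.*

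*(a) If $\kappa\ge1$, $m+n\le\kappa(m'+n')$ and $mn\le\kappa m'n'$, there is a coupling with $\lambda\trianglelefteq\mu$.*

*(b) If $\lambda_1\prec\mu_1$, then $\kappa\ge1$ and $mn\le\kappa m'n'$. If moreover $\kappa=1$, then $m+n\le m'+n'$.*

*(c) If $q=q'$, a coupling with $\lambda_i\le\mu_i$ for all $i$ exists if and only if $m\le m'$ and $m+n\le m'+n'$.*

By (c), a row-by-row comparison is impossible when $m'<m$. This is why we work with partial sums. Bufetov and Gorin [8] proved that the standard random removal of a box preserves stochastic domination for this order. Lemma 6 is a counterpart for adding a box at the rates (4).

Let $R_k^{m,n}(\lambda)=\sum_{i\le k}r_i(\lambda)$ be the rate at which $S_k$ increases. We first vary the rectangle and then the partition.

**Proposition 5.** *Under the assumptions of Theorem 4(a), $R_k^{m,n}(\lambda)\le\kappa R_k^{m',n'}(\lambda)$ for all $k$ and all $\lambda\in\mathbb Y_m\cap\mathbb Y_{m'}$.*

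*Proof.* Given $i$, choose $N\ge i$ with $\lambda\in\mathbb Y_N$ and set
$$
p_i=\frac1{x_i+\theta N}\prod_{j\le N,\ j\ne i}\Bigl(1+\frac\theta{x_i-x_j}\Bigr)\ge0.
$$
Up to a factor $\theta$, these are Kerov's transition probabilities. Since $x_{N+1}=-\theta N$, the value does not depend on $N$. If $\lambda\in\mathbb Y_m$, then $p_i=0$ for $i>m+1$, and $x_{m+1}+\theta m=0$. Hence
$$
r_i(\lambda)=(x_i+\theta m)(x_i+\theta n)\,p_i\qquad\text{for every } i\ge1,\tag{6}
$$
and so
$$
R_k^{m,n}(\lambda)=\sum_{i\le k}x_i^2p_i+\theta(m+n)\sum_{i\le k}x_ip_i+\theta^2mn\sum_{i\le k}p_i.\tag{7}
$$

It suffices to show that the three sums are nonnegative, and only the middle one needs an argument. Identity (5) holds for all large $m$ and all $n\ge m$. Substituting (6) and comparing coefficients of $m+n$ gives $\sum_ix_ip_i=0$. If $x_k\ge0$, all terms with $i\le k$ are nonnegative. If $x_k<0$, all terms with $i>k$ are nonpositive. In either case $\sum_{i\le k}x_ip_i\ge0$. ∎

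**Lemma 6.** *Let $\lambda,\mu\in\mathbb Y_m$ satisfy $\lambda\trianglelefteq\mu$ and $S_k(\lambda)=S_k(\mu)$. Then $R_k^{m,n}(\lambda)\le R_k^{m,n}(\mu)$.*

*Proof.* For $k\ge m$ the two sides agree by (5), so let $k<m$. Split the coordinates of $\lambda$ as $u=(x_1,\dots,x_k)$ and $v=(x_{k+1},\dots,x_m)$. Split those of $\mu$ as $u',v'$. Then $u\trianglelefteq u'$ with equal totals, and $v\trianglelefteq v'$. In particular,
$$
u_k\ge u'_k\ge v'_1+\theta\ge v_1+\theta.\tag{8}
$$
We have $R_k^{m,n}(\lambda)=R(u,v)$ and $R_k^{m,n}(\mu)=R(u',v')$, where
$$
R(u,v)=\sum_ic_i(u)(u_i+\theta n)\prod_j\Bigl(1+\frac\theta{u_i-v_j}\Bigr).
$$
The function $y\mapsto\log\bigl(1+\frac\theta{u_i'-y}\bigr)$ is increasing and convex for $y<u_i'$. Also $c_i(u')(u_i'+\theta n)\ge0$. The majorization inequality therefore gives $R(u',v)\le R(u',v')$.

To vary $u$ we need a second formula for $R$. By (2) and (3),
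$$
(z+\theta n)\prod_j\Bigl(1+\frac\theta{z-v_j}\Bigr)=z+\theta(n+m-k)+\theta\sum_j\frac{c_j(v)(v_j+\theta n)}{z-v_j}.
$$
Put $z=u_i$, multiply by $c_i(u)$ and sum over $i$. Using (3), and (2) for the vector $u$ at $z=v_j$, we obtain
$$
R(u,v)=C+\sum_iu_i+\sum_jc_j(v)(v_j+\theta n)\Bigl[1-\prod_i\Bigl(1-\frac\theta{u_i-v_j}\Bigr)\Bigr],
$$
where $C=\theta\binom k2+\theta k(n+m-k)$. The coefficients $c_j(v)(v_j+\theta n)$ are nonnegative.

We claim that replacing $u$ by $u'$ does not increase any of the products. By (8) all their factors are nonnegative. If $u_k'-v_j=\theta$, the new product is zero. Otherwise all the differences exceed $\theta$. The claim then follows from the majorization inequality, since $\log(1-\theta/s)$ is concave for $s>\theta$. Thus $R(u,v)\le R(u',v)$. ∎

*Proof of Theorem 4.* (a) Suppose that $\lambda\in\mathbb Y_m$ and $\mu\in\mathbb Y_{m'}$ satisfy $\lambda\trianglelefteq\mu$ and $S_k(\lambda)=S_k(\mu)$. Then
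$$
R_k^{m,n}(\lambda)\le\kappa R_k^{m',n'}(\mu).\tag{9}
$$
If $m\le m'$, apply Proposition 5 to $\lambda$ and then Lemma 6 in $\mathbb Y_{m'}$. If $m>m'$, apply Lemma 6 in $\mathbb Y_m$ and then Proposition 5 to $\mu$.

Take a unit Poisson process on $\mathbb R_+^2$ and start both partitions at $\varnothing$. Put $R_0=0$. At a Poisson point $(t,y)$, using the states just before time $t$,

- add a box to row $i$ of $\lambda$ if $R_{i-1}^{m,n}(\lambda)\le y<R_i^{m,n}(\lambda)$;
- add a box to row $j$ of $\mu$ if $\kappa R_{j-1}^{m',n'}(\mu)\le y<\kappa R_j^{m',n'}(\mu)$.

The marginals are the two growth processes, the second run at speed $\kappa$. At a jump each $S_k$ grows by at most one. So the inequality $S_k(\lambda)\le S_k(\mu)$ can first fail only from a state of equality. In such a state $S_k(\lambda)$ grows only if $y<R_k^{m,n}(\lambda)$, and then $S_k(\mu)$ also grows by (9). Hence $\lambda\trianglelefteq\mu$ at all times. Apply Proposition 3 at $t=-\log(1-q)$.

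(b) Domination gives $\mathbf P(\lambda_1=0)\ge\mathbf P(\mu_1=0)$. By (1) this says $mn\le\kappa m'n'$.

Next, $V(u)\sim u^{2\theta}$ as $u\to\infty$, and the one-particle factor in $W$ is asymptotic to $x^{\theta(n-m+1)-1}$. Sum (1) over $\lambda_2,\dots,\lambda_m$ with $\lambda_1=s\ge1$ fixed. We have $V(s-x_j)\le Cs^{2\theta}$, and the factors not involving $s$ are bounded by a polynomial times $q^{\lambda_2+\dots+\lambda_m}$. Dominated convergence gives
$$
\mathbf P(\lambda_1=s)\sim C's^{\theta(m+n-1)-1}q^s,\qquad C'>0.
$$
The tail $\mathbf P(\lambda_1\ge s)$ has the same order. Domination therefore forces $q\le q'$, and forces $m+n\le m'+n'$ if $q=q'$.

(c) The conditions are necessary by (b) and because $\mathbf P(\lambda_m>0)>0$. Now assume them, and let $r_i'$ be the rates for $(m',n')$. The affine function
$$
(x+\theta m')(x+\theta n')-(x+\theta m)(x+\theta n)
$$
is nondecreasing, and it is nonnegative at $x=-\theta m$. By (6), $r_i(\lambda)\le r_i'(\lambda)$ on $\mathbb Y_m$.

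Each factor of the product in (4) is nonnegative and increasing in $x_j$, as long as $x_j$ stays on the same side of $x_i$. So if $\lambda_j\le\mu_j$ for all $j$ and $\lambda_i=\mu_i$, then $r_i(\lambda)\le r_i'(\lambda)\le r_i'(\mu)$. Couple the processes using a separate Poisson process for each row, adding a box when $y$ is below the rate of that row. This preserves all the inequalities $\lambda_i\le\mu_i$. ∎

## 4. Stochastic domination for other weights

We next ask how far such comparisons depend on the geometric law. We classify them for one model at positive temperature, and then show that the antidiagonal inequality fails in general.

### 4.1 The log-gamma polymer

Fix $\gamma>0$ and let the $1/w_{ij}$ be i.i.d. Gamma$(\gamma)$ variables. The partition function of Seppäläinen's polymer [19] is $Z(m,n)=\sum_\pi\prod_{v\in\pi}w_v$, summed over up-right paths from $(1,1)$ to $(m,n)$.

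**Theorem 7.** *For every fixed $\gamma>0$, $Z(m,n)\prec Z(m',n')$ if and only if $m+n=m'+n'$ and $mn\le m'n'$.*

The proof is a reflection argument of the kind used by Messager and Miracle-Solé [16] for the Ising model. We apply it after the following change of variables.

**Proposition 8** (geometric RSK; [18] for rectangles, [17] in general). *Let $\Lambda$ be a Young diagram. There is a bijection $w\mapsto t$ of $(0,\infty)^\Lambda$, preserving Lebesgue measure in logarithmic coordinates, with these properties.*

1. *$\sum_v1/w_v=1/t_{11}+\sum_{u\to v}t_u/t_v$, where the last sum is over the up-right edges of $\Lambda$.*
2. *If $(i,j)$ is the last cell of $\Lambda$ on its diagonal, then $t_{ij}=Z(i,j)$, and the product $D_{j-i}$ of the entries of $t$ on that diagonal equals $\prod_{a\le i,\,b\le j}w_{ab}$.*

*Proof of Theorem 7.* For sufficiency it is enough to prove $Z(m-1,n+1)\prec Z(m,n)$ for $2\le m\le n$. Let $\Lambda$ be the union of these two rectangles and let $d=n-m+1$. By Proposition 8, the density of $(\log t_v)$ is proportional to
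$$
\Bigl(\frac{D_{d-1}D_{d+1}}{D_d}\Bigr)^{-\gamma}\exp\Bigl(-\frac1{t_{11}}-\sum_{u\to v}\frac{t_u}{t_v}\Bigr).
$$

Let $\Lambda_0=\{(i,j)\in\Lambda:j\le d\}$. The rest of $\Lambda$ is an $m\times m$ square without its last corner. It is invariant under the reflection $(i,j)\mapsto(j-d,i+d)$. This reflection fixes the axis $j-i=d$, preserves the directions of edges, and exchanges $(m,n)$ with $(m-1,n+1)$. Let $A$ and $B$ be the parts of $\Lambda\setminus\Lambda_0$ with $j-i<d$ and $j-i>d$.

The only factor linking $\Lambda_0$ to the rest is $\exp(-\sum_it_{i,d}/t_{i,d+1})$. Integrating out $\Lambda_0$ therefore leaves a reflection-invariant expression multiplied by an increasing function $\Phi(t_{1,d+1},\dots,t_{m,d+1})$. No variable of $B$ occurs in $\Phi$.

Condition on the entries on the axis. No edge joins $A$ to $B$, so the two sides become independent. If $f$ is the conditional density of the logarithmic entries of $B$, reflected onto $A$, then the conditional density on $A$ is proportional to $f\Phi$.

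The function $\log f$ is a sum of one-variable terms and terms $-e^{s_u-s_v}$, where $s=\log t$. Its mixed second derivatives are thus nonnegative. By the FKG inequality for such densities [12], increasing functions are positively correlated under $f$. Applied to $\Phi$ and $\mathbf 1\{t_{m,n}>x\}$, this gives
$$
\mathbf P(t_{m,n}>x\mid\text{axis})\ge\mathbf P(t_{m-1,n+1}>x\mid\text{axis}).
$$
Taking expectations proves sufficiency.

For necessity, let $L=m+n-1$ be the number of vertices of a path and $N=\binom{L-1}{m-1}$ the number of paths. Define $L',N'$ likewise. We have
$$
\mathbf P\bigl(w\le(x/N)^{1/L}\bigr)^{mn}\le\mathbf P(Z(m,n)\le x)\le L\,\mathbf P(w\le x^{1/L}).
$$
Hence $-\log\mathbf P(Z(m,n)\le x)$ has order $x^{-1/L}$ as $x\to0$, and domination forces $L'\le L$.

Now consider the upper tail. The density of $\log w$ is $e^{-\gamma s}g(s)/\Gamma(\gamma)$, where $g(s)=\exp(-e^{-s})$ is the Gumbel distribution function. Since $g^{*L}(s)\sim s^{L-1}/(L-1)!$, the product $X$ of the weights along one path satisfies
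$$
\mathbf P(X>x)\sim c_Lx^{-\gamma}(\log x)^{L-1},\qquad c_L>0.
$$
The products along two distinct paths are $UY$ and $UY'$, with independent factors, where $U$ involves fewer than $L$ weights. The variable $\min(Y,Y')$ has finite positive moments of all orders below $2\gamma$. Breiman's lemma [7] says that an independent factor with a finite moment of order above $\gamma$ changes a regularly varying tail of index $-\gamma$ asymptotically by a constant factor. Thus
$$
\mathbf P(U\min(Y,Y')>x)=o(\mathbf P(X>x)).
$$
If $Z(m,n)>x$, then either one path product exceeds $(1-\varepsilon)x$ or two exceed $\varepsilon x/N$. Together with Bonferroni's lower bound, this gives $\mathbf P(Z(m,n)>x)\sim N\,\mathbf P(X>x)$.

So domination forces $L\le L'$. Therefore $L=L'$, and then $N\le N'$. This means $m\le m'$, or equivalently $mn\le m'n'$. ∎

### 4.2 A counterexample for general weights

In two-dimensional oriented percolation, connection probabilities decrease away from the diagonal (see Andjel and Sued [1]). One might therefore expect the antidiagonal inequality for all i.i.d. weights. It is false in that generality.

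**Theorem 9.** *For every $n\ge10$ there is a finitely supported law on the nonnegative integers such that, for i.i.d. weights with this law, $G(n,n)$ does not stochastically dominate $G(n-1,n+1)$.*

We first let the law vary between antidiagonals. We then produce this variation from i.i.d. weights by means of a rare event.

Let $Q=\{0,\dots,n-1\}^2$ and $Q'=\{0,\dots,n-2\}\times\{0,\dots,n\}$. The *level* of $v=(i,j)$ is $i+j$, and its *depth* is
$$
\delta(v)=\min(i+j,\ 2n-2-i-j,\ n-2).
$$
In both rectangles a level of depth $k<n-2$ has $k+1$ vertices. The three levels of depth $n-2$ have at least $n-1$ vertices each.

**Lemma 10.** *For $n\geq 10$ there are laws $\nu_0,\dots,\nu_{n-2}$ on $\{0,\dots,5\}$ with the following property. Give each $v$ an independent weight of law $\nu_{\delta(v)}$, and let $\Psi$ be the probability that the passage time is at least $13$. Then $\Psi(Q')>\Psi(Q)$.*

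*Proof.* Use the weights $4\,\mathrm{Ber}(1-\eta)$ at depth $1$, $\mathrm{Ber}(\rho)$ at depths $3$ and $6$, $5\,\mathrm{Ber}(p)$ at depth $n-3$, and $0$ elsewhere. A path collects at most $12$ outside depth $n-3$. Hence
$$
\Psi=p\sum_{\delta(u)=n-3}\mathbf P(E_u)+O(p^2),
$$
where $E_u$ is the event that some path through $u$ collects at least $8$ at depths $1,3,6$. Such a path needs either two weights $4$, or one weight $4$ and four weights $1$.

By half-turn symmetry, the sum is twice the sum over the $n-2$ vertices of level $n-3$. From each of them, both vertices of level $2n-3$ can be reached. If $u$ is not on a coordinate axis, it can also be reached from both vertices of level $1$. In that case $\mathbf P(E_u)=1-O(\eta^2)$.

If $u$ is on an axis, the path up to $u$ is forced. The rest of the path lies in a rectangle with shorter side $z$ and longer side at least $9$. For the two such vertices, $z=3,3$ in $Q$ and $z=2,4$ in $Q'$. Up to probability $O(\eta^2)$, the event $E_u$ fails exactly when the forced vertex of level $1$ has weight $0$ and no path through $u$ collects four weights $1$. Thus
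$$
\mathbf P(E_u)=1-\eta+\eta\,b_z(\rho)+O(\eta^2),
$$
where $b_z(\rho)$ is the probability that some path through $u$ collects four weights $1$.

In the remaining rectangle, the levels of depth $3$ and $6$ have $z$ vertices each. Index these by their distances $a,a'\in\{0,\dots,z-1\}$ from the endpoint in the short direction. Two of them lie on a common path exactly when $0\le a'-a\le3$. As $z\le4$, we get $b_z(\rho)=\binom{z+1}2\rho^4+O(\rho^5)$. Since $3+10-2\cdot6=1$,
$$
\Psi(Q')-\Psi(Q)=2p\bigl[\eta\bigl(\rho^4+O(\rho^5)\bigr)+O(\eta^2)\bigr]+O(p^2).
$$
Choose $\rho$, then $\eta$, then $p$ sufficiently small. ∎

*Proof of Theorem 9.* For $0\le k\le n-2$ put $c(k)=\sum_{j=k}^{n-3}(j+3/2)^{-1}$, so that $c(n-2)=0$. Let $\mathbf P(\tau=k)$ be proportional to $\varepsilon^{c(k)}$. The normalizing constant tends to $1$ as $\varepsilon\to0$. Given $\tau$, draw $\xi$ from $\nu_\tau$. Our weights are i.i.d. copies of $13\tau+\xi$.

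Fix one of the rectangles, and let $N_v$ be the size of the level of $v$. The function $k\mapsto c(k)+k/N_v$ has increments $1/N_v-1/(k+3/2)$. Its unique minimizer is therefore $\min(N_v-1,n-2)=\delta(v)$. Put
$$
T=\sum_v\delta(v)/N_v,\qquad K=\sum_vc(\delta(v)).
$$
Both numbers are the same for $Q$ and $Q'$, and the integer $T$ is the sum of the depths along any path.

We now average over paths, as in the proof of the LYM inequality. There is a random path that is uniformly distributed on every level. To construct it, join consecutive levels of equal size by a translation. For consecutive levels of sizes $N$ and $N+1$, in either order, label their vertices $1,\dots,N$ and $0,\dots,N$. Give the edges $(i,i)$ and $(i,i-1)$ masses proportional to $i$ and $N+1-i$. Both marginals are uniform, so these couplings concatenate to a Markov chain.

On the event $\{G<13T+13\}$, the sum of $\tau$ along every path is at most $T$. Averaging gives $\sum_v\tau_v/N_v\le T$, and hence
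$$
\sum_vc(\tau_v)\ge\sum_v\bigl(c(\tau_v)+\tau_v/N_v\bigr)-T\ge K.
$$
The last inequality is strict unless $\tau=\delta$ everywhere. There are finitely many configurations $\tau$, so those other than $\delta$ contribute $o(\varepsilon^K)$ to the probability of the event.

Given $\tau=\delta$, the variable $G-13T$ is the passage time of Lemma 10. Therefore, in each rectangle,
$$
\varepsilon^{-K}\,\mathbf P(G<13T+13)\longrightarrow1-\Psi.
$$
For small $\varepsilon$ it follows that
$$
\mathbf P(G(n,n)<13T+13)>\mathbf P(G(n-1,n+1)<13T+13).\qquad∎
$$

**Remark 11.** We do not know whether the antidiagonal inequality holds for all log-concave weight laws.

## 5. Applications

In this chapter we apply Theorem 4 to passage times and to the Wishart and Jacobi ensembles.

### Geometric last passage times

Apply the RSK correspondence to an $m\times n$ array of geometric weights. The resulting partition $\lambda$ has law $M_q(m,n)$ with $\theta=1$ (Johansson [11]). It satisfies $S_k(\lambda)=G_k(m,n)$ for all $k$ (Greene [10]).

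*Proof of Theorem 1.* Theorem 4(a) with $\kappa=1$ gives $1\Rightarrow3$, on sampling each array conditionally on its partition. The implication $3\Rightarrow2$ is the case $k=1$. Theorem 4(b) gives $2\Rightarrow1$. ∎

Changing the parameter gives a sharp reverse inequality. Write $G^{(q)}$ for the passage time with geometric weights of parameter $q$.

**Corollary 12.** *Suppose that $m+n\le m'+n'$ or $\frac1m+\frac1n\le\frac1{m'}+\frac1{n'}$. Then $G^{(q)}(m,n)\prec G^{(q')}(m',n')$ if and only if $q\le q'$ and $(1-q')^{m'n'}\le(1-q)^{mn}$. In particular, for $n\ge2$,*
$$
G^{(q)}(n-1,n+1)\prec G^{(q)}(n,n)\prec G^{(q')}(n-1,n+1),\qquad 1-q'=(1-q)^{n^2/(n^2-1)},
$$
*and no smaller $q'$ will do.*

*Proof.* The two conditions say that $\kappa\ge1$ and $mn\le\kappa m'n'$. Under either hypothesis they imply $m+n\le\kappa(m'+n')$. Apply Theorem 4(a) and (b). ∎

### Eigenvalues of Wishart matrices

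Let $y(m,n)=(y_1>\dots>y_m>0)$, padded with zeros, have density proportional to
$$
\prod_{i<j}(y_i-y_j)^{2\theta}\prod_iy_i^{a-1}e^{-y_i},\qquad a=\theta(n-m+1).\tag{10}
$$
For $\theta=\frac12$ and $\theta=1$ these are the eigenvalues of real and complex Wishart matrices, up to a fixed scale. For $\theta=1$, $y_1$ has the law of $G(m,n)$ with mean-one exponential weights [11].

**Corollary 13.** *For fixed $\theta>0$, $y_1(m,n)\prec y_1(m',n')$ if and only if $mn\le m'n'$ and $m+n\le m'+n'$. In that case there is a coupling with $y(m,n)\trianglelefteq y(m',n')$.*

*Proof.* Put $h=1-q$ and $\lambda_i=\lfloor y_i/h\rfloor$ in (1). The asymptotics in the proof of Theorem 4(b) show that, as $h\to0$, $h^{-m}P_q(\lambda)$ converges almost everywhere to a multiple of (10). It is bounded by the integrable function $C\prod_i(1+y_i^{a-1})(1+y_i)^Ce^{-y_i}$. So $h\lambda$ converges in law to $y(m,n)$.

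The rescaled couplings from Theorem 4(a) are tight, and the relation $\trianglelefteq$ is closed. Any limit point is the required coupling.

Conversely, scaling in (10) gives $\mathbf P(y_1\le s)\sim C_1s^{\theta mn}$ as $s\to0$. Dominated convergence gives $\mathbf P(y_1>s)\sim C_2s^{\theta(m+n-1)-1}e^{-s}$ as $s\to\infty$. Both constants are positive, so domination forces both conditions. ∎

### Eigenvalues of the Jacobi ensemble

For an integer $b\ge0$, let $J_b(m,n)$ be the largest point of the ensemble on $[0,1]^m$ with density proportional to $\prod_{i<j}(x_i-x_j)^2\prod_ix_i^{n-m}(1-x_i)^b$. Tripathi [20] proved that $J_b(m-1,n+1)\prec J_b(m,n)$.

**Corollary 14.** *The relation $J_b(m,n)\prec J_b(m',n')$ holds for all integers $b\ge0$ if and only if $mn\le m'n'$ and $m+n\le m'+n'$.*

*Proof.* Byun, Charlier, Moreillon and Simm [9, Theorem 2.5] proved that
$$
\mathbf P(G^{(q)}(m,n)\le b)=\mathbf P(J_b(m,n)\le1-q)
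$$
for all $q\in(0,1)$ and integers $b\ge0$. Their $q^2$ is our $q$. So domination of the $J_b$ for all $b$ is equivalent to domination of the passage times for all $q$. Apply Theorem 1. ∎
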